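# Minimax Exponents for Inference from Samples in Hölder-Smooth Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel Bayesian inference computes a posterior when each prior and conditional density is given only by a sample. This article asks how accurately any method can do so. We consider a fixed Bayesian network on unit cubes, with one independent sample of size $n$ for each node. The conditional densities and the densities of the training inputs are $\alpha$-Hölder and bounded below, and the kernel is continuous and characteristic. When the input densities are unknown, we determine the minimax rate for the posterior kernel mean, up to logarithms, for every network, every set of observed nodes and every $\alpha>0$. The rate is decided by single factors and pairs of factors, and is attained in polynomial time. New phenomena appear when the inputs are known to be uniform, which we study with no observed nodes and a translation-invariant kernel. Up to logarithms, the rate is then $n^{-1/2}$ exactly when $\alpha\ge D/4$, where $D$ is the largest dimension shared by two factors. Below this threshold, three factors that pairwise share disjoint sets of $D$ coordinates make the rate $n^{-3\alpha/(2\alpha+D)}$. If four factors do so, this is still the minimax rate, but no estimator of degree $n^{o(1)}$ attains it. Under a hardness hypothesis for noisy XOR, no polynomial-time estimator attains it either.

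## 1 Introduction

The parts of a probabilistic model are often studied separately. One experiment records the dynamics of a system, another calibrates a sensor, and a third describes a population. Inference then has to combine conditional distributions that are known only through examples.

Kernel Bayesian inference [8, 9, 19] addresses this situation. It represents each conditional distribution by a sample, and carries out the sum, product and Bayes' rules with Gram matrices. Experiments suggest that it suffers less from dimension than methods based on density estimation [8]. The available theory gives upper bounds for particular estimators under range conditions on covariance operators, such as $n^{-4/27}$ for one application of Bayes' rule [9]; see [21] for a later variant. It leaves open which dimensions are really responsible for the error, what happens when the rules are composed, and whether matrix computation can always be optimal.

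This article answers these questions over Hölder classes. The closest earlier results concern integral functionals. For one $\alpha$-smooth density in dimension $d$, smooth integral functionals have the rate $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$ [3, 4, 12]. The same change of regime occurs for two densities on a common space [13] and for averaged regression functions [16, 17], and a localized version occurs for conditional treatment effects [11]. The rate for a single sum rule is what this literature would predict. A network, however, contains many unknown functions on different, overlapping sets of variables. Rates for estimating the whole density of a graphical model are known [20], but we know of no general result for its posterior expectations.

We first treat the setting of [8], in which the law of the training inputs is unknown. We assume that it has the same Hölder smoothness as the conditional densities. Theorem 3.2 gives the minimax exponent for all networks and all sets of observed nodes. One consequence is that, in Bayes' rule with a $d_X$-dimensional state and a $d_Y$-dimensional observation, the state dimension does not affect the exponent as long as $d_X\le4\alpha+3d_Y$.

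We then treat uniform training inputs, with no observed nodes and translation-invariant kernels. Here the threshold for the parametric exponent depends only on the overlaps between factors, however many variables each factor has. Below the threshold, loops matter, and a triangle of maximal overlaps produces a slower rate than any pair (Theorem 4.1). Larger cliques of such overlaps do not change the minimax exponent. They do slow down all low-degree estimators and, under a noisy XOR hypothesis, all efficient estimators (Theorem 4.2). This happens in a fixed ten-node network for which inference with known densities is just integration in a fixed dimension.

Several tools are borrowed. Our truncation of multiscale expansions is that of sparse grids [18], and a related truncation of higher-order U-statistics appears in [16]. The lower bounds for pairs use random bumps as in [4, 11, 17]. The cut norm and its use for controlling products come from [7, 15], and the low-degree method from [10, 14].

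## 2 Representing Bayesian Networks with Samples

### 2.1 Preliminary: Networks, Samples and Kernel Means

Let $V$ be the node set of a fixed directed acyclic graph. Node $v$ carries a variable $x_v\in[0,1]^{d_v}$ with $d_v\ge1$. For $A\subset V$, write $x_A=(x_v)_{v\in A}$ and $d(A)=\sum_{v\in A}d_v$. The parents of $v$ form the set $\mathrm{pa}(v)$, and its *family* is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The joint density is $\prod_v p_v(x_v|x_{\mathrm{pa}(v)})$.

For each node we are given $n$ i.i.d. draws from the density
$$f_v(x_{\mathrm{fa}(v)})=p_v(x_v|x_{\mathrm{pa}(v)})\,\nu_v(x_{\mathrm{pa}(v)}).$$
The density $\nu_v$ of the training inputs is called the *design*; for a root, $\nu_v=1$. Samples of different nodes are independent. For the graph $X\to Y$, these are the prior sample and the likelihood sample of the kernel Bayes' rule.

Fix $\alpha>0$ and $R>1$. The Hölder norm $\|f\|_\alpha$ is the largest supremum norm of the partial derivatives of order less than $\alpha$, plus the largest $(\alpha-\lceil\alpha\rceil+1)$-Hölder constant of those of order $\lceil\alpha\rceil-1$. Let $\mathcal P$ be the class of models in which every $p_v$ and $\nu_v$ has Hölder norm at most $R$ and is bounded below by $1/R$. Let $\mathcal P_0$ be the subclass with all $\nu_v\equiv1$.

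A set $E\subsetneq V$ of nodes is observed, with a fixed value $y\in(0,1)^{d(E)}$. The remaining nodes $F=V\setminus E$ are *free*. Factors without free variables cancel from Bayes' rule, so put $V_0=\{v:\mathrm{fa}(v)\cap F\ne\emptyset\}$. The posterior is
$$q=\frac{g}{\int g},\qquad g(x_F)=\prod_{v\in V_0}p_v\Big|_{x_E=y}.$$

Let $k$ be a continuous characteristic kernel on $[0,1]^{d(F)}$ with $k(x,x)\le1$, and let $\mathscr H$ be its reproducing kernel Hilbert space. The target is $m_q=\int k(\cdot,x)q(x)\,dx$. Its minimax risk is
$$\mathcal R_n(\mathcal P)=\inf_{\widehat m}\sup_{\mathcal P}\big(\mathbb E\|\widehat m-m_q\|_{\mathscr H}^2\big)^{1/2}.$$
We say that the risk *has exponent* $\gamma$ if $cn^{-\gamma}\le\mathcal R_n\le Cn^{-\gamma}(\log n)^C$ for all large $n$. Constants may depend on the network, $\alpha$, $R$, $y$ and $k$.

In statements about computing time, real numbers are represented to precision $n^{-C}$, and $k$ is assumed Lipschitz and computable to this precision in polynomial time. An estimator runs in polynomial time if its value at a given point can be so computed.

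### 2.2 Overlap of Factors

For a list $S=(A_1,\dots,A_j)$ of subsets of $V$, with repetitions allowed, define
$$W(S)=\sum_{i=1}^jd(A_i)-d\Big(F\cap\bigcup_{i=1}^jA_i\Big),\qquad \gamma(S)=\frac{j^2\alpha}{2j\alpha+W(S)}. \tag{1}$$
An observed coordinate is counted once for every set containing it. A free coordinate is counted once for every such set after the first. In particular,
$$W(A)=d(A\cap E),\qquad W(A,A')=d(A\cap E)+d(A'\cap E)+d(A\cap A'\cap F).$$

The intuition is as follows. Oscillations of wavelength $h$ in $j$ factors can jointly move the posterior by $h^{j\alpha}$. The natural estimator of this effect has standard deviation $(n^jh^{W(S)})^{-1/2}$. The two quantities are equal when both are $n^{-\gamma(S)}$. The main issue is which lists are true obstructions.

## 3 Bayesian Inference with Unknown Designs

### 3.1 Estimating a Product of Densities

On a cube $[0,1]^d$, let $\Pi_\ell$ be the $L^2$ projection onto functions that are polynomials of degree less than $\lceil\alpha\rceil$ in each coordinate on every dyadic cell of side $2^{-\ell}$. Put $\Delta_0=\Pi_0$ and $\Delta_\ell=\Pi_\ell-\Pi_{\ell-1}$. We use the same symbols for their integral kernels. Taylor's theorem and the local form of $\Pi_\ell$ give
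$$|\Delta_\ell(x,x')|\le C2^{\ell d}\,1\{|x-x'|_\infty\le2^{1-\ell}\},\qquad \|\Delta_\ell f\|_\infty\le C\|f\|_\alpha2^{-\alpha\ell}, \tag{2}$$
and $f=\sum_\ell\Delta_\ell f$ uniformly.

Let $f_1,\dots,f_M$ be densities of $x_{A_1},\dots,x_{A_M}$, with independent samples $(X_{it})_{t\le n}$. Define
$$\widehat f_{i,\ell}=\frac1n\sum_{t=1}^n\Delta_\ell(\cdot,X_{it}),\qquad \widehat P=\sum_{\ell_1+\dots+\ell_M\le\bar\ell}\ \prod_{i=1}^M\widehat f_{i,\ell_i}\Big|_{x_E=y}. \tag{3}$$
The factors share one budget of resolution, so any factor may be resolved finely when the others are coarse.

**Theorem 3.1** *Suppose that $\|f_i\|_\alpha\le R'$ for all $i$, and that $0<\gamma\le\gamma(S)$ for every nonempty sublist $S$ of $(A_1,\dots,A_M)$. Take $\bar\ell=\lfloor(\gamma/\alpha)\log_2n\rfloor$. Then, for every measurable function $\Psi$ of $x_F$ with values in the unit ball of a separable Hilbert space,*
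$$\Big(\mathbb E\Big\|\int\Psi\,\Big(\widehat P-\prod_if_i\Big)dx_F\Big\|^2\Big)^{1/2}\le Cn^{-\gamma}(\log n)^M,$$
*where $x_E=y$ and $C$ does not depend on $\Psi$.*

The proof is in Appendix A. No smoothness of $\Psi$ is required, which allows preliminary estimates to be absorbed into it.

### 3.2 Minimax Exponent of the Posterior

Put $d_*=\max_{v\in V_0}d(\mathrm{fa}(v)\cap E)$. Let $\Theta$ be the largest of the numbers
$$W(\mathrm{fa}(u),\mathrm{fa}(v))\quad(u\ne v\text{ in }V_0),\qquad W(\mathrm{fa}(v),\mathrm{pa}(v))\quad(v\in V_0).$$
The first kind measures the interaction of two conditional densities. The second measures the interaction of a conditional density with its own design.

**Theorem 3.2** *In the setting of Sect. 2.1, for every network, every $E\subsetneq V$ and every $\alpha>0$, the risk $\mathcal R_n(\mathcal P)$ has exponent*
$$\gamma_*=\min\Big\{\frac{\alpha}{2\alpha+d_*},\ \frac{4\alpha}{4\alpha+\Theta}\Big\}.$$
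*The upper bound is attained by the kernel mean of a signed density $\widehat q$ that does not depend on $k$ and is computable in polynomial time. The same bound holds for the root mean squared error of $\int\phi\,\widehat q$ as an estimator of $\int\phi\,q$, for each measurable $\phi$ with $|\phi|\le1$.*

See Appendix A for the proof. The estimator replaces each $1/\nu_v$ in $g=\prod_v f_v/\nu_v$ by a Taylor polynomial around a histogram. It then applies (3) to the resulting products and normalizes.

### 3.3 Sum Rule, Bayes' Rule and State-Space Models

If nothing is observed, then $d_*=0$ and $\Theta=\max_vd(\mathrm{pa}(v))$. The exponent of any composition of sum and product rules is therefore $\min\{1/2,\,4\alpha/(4\alpha+\Theta)\}$ when the target is the joint kernel mean.

For Bayes' rule on $X\to Y$ with $Y$ observed, we have $d_*=d_Y$ and $\Theta=d_X+d_Y$. Thus
$$\gamma_*=\min\Big\{\frac\alpha{2\alpha+d_Y},\ \frac{4\alpha}{4\alpha+d_X+d_Y}\Big\}. \tag{4}$$
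Estimating the likelihood itself has the strictly smaller exponent $\alpha/(2\alpha+d_X+d_Y)$. This quantifies the advantage of inference over density estimation.

A state-space model with a fixed horizon, observed at every time, has the same exponent (4). The only new value of $W$ that can exceed $d_X+d_Y$ is $2d_Y$, and it does not affect the minimum. If the model is time-invariant, one sample of transitions and one sample of state–observation pairs can be divided among the time steps. Together with a sample of the initial state, they give the upper bound (4) for filtering and smoothing expectations.

## 4 Inference with Known Designs

Throughout this section the class is $\mathcal P_0$ and $E=\emptyset$, so that $q$ is the joint density. We assume that the graph has an edge. We also assume that $k(x,x')=k_0(x-x')$ for a continuous positive definite function $k_0$ on Euclidean space, as for the Gaussian kernel. Put
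$$D=\max_{u\ne v}d(\mathrm{fa}(u)\cap\mathrm{fa}(v))\ge1.$$

An *overlap clique of order $M$* consists of $M$ families whose $\binom M2$ pairwise intersections are mutually disjoint and all of dimension $D$. For $M=3$ we call it a *triangle*.

Two examples will be used, with all variables of dimension $d$. The *diamond* has edges $a\to b$, $a\to c$, $b\to e$, $c\to e$, and the families of $b,c,e$ form a triangle. The network $G_M$ has $M$ leaves and one root for each pair of leaves, that root being a parent of both. The families of its leaves form an overlap clique of order $M$. In both examples $D=d$.

### 4.1 The Role of Triangles

Let $\gamma_j$ be the minimum of $\gamma(S)$ over lists of at most $j$ families of distinct nodes. In particular, $\gamma_2=\min\{1/2,\,4\alpha/(4\alpha+D)\}$.

**Theorem 4.1** *Under the assumptions of this section, the following hold.*

*(a) For every network and all large $n$,*
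$$cn^{-\gamma_2}\le\mathcal R_n(\mathcal P_0)\le Cn^{-\gamma_3}(\log n)^C,\qquad \gamma_3\ge\min\Big\{\frac12,\frac{3\alpha}{2\alpha+D}\Big\}.$$
*In particular, the exponent is $1/2$ if and only if $\alpha\ge D/4$. In that case it is attained in polynomial time.*

*(b) If there is a triangle, the exponent is $\min\{1/2,\,3\alpha/(2\alpha+D)\}$.*

*(c) If all variables have the same dimension, two families share at most one node, and there is no triangle, the exponent is $\gamma_2$.*

The proof is in Appendix B. Part (a) says that interactions of four or more factors can be ignored in the upper bound, even if they have $\gamma(S)<\gamma_3$. This is achieved by fitting each factor in a cut norm, whose statistical cost depends on $D$ rather than on the dimension of the family. That step uses exhaustive search.

### 4.2 A Computational Barrier

An estimator has *degree at most $J$* if it is a sum of square-integrable terms, each depending on at most $J$ observations. This includes all U-statistics of order at most $J$.

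To cover arbitrary efficient estimators, we use the noisy $r$-XOR problem. One observes i.i.d. equations $(i_1,\dots,i_r,z)$, with indices uniform in $\{1,\dots,N\}$ and $z\in\{\pm1\}$. Under the null, $z$ is an independent uniform sign. Under the alternative, $\mathbb E[z|i_1,\dots,i_r]=\delta s_{i_1}\cdots s_{i_r}$ for a hidden uniform $s\in\{\pm1\}^N$.

**Hypothesis XOR$(r,\beta)$.** For all $c\in(0,1)$ and $\eta>0$, given $N^{r/2+2\beta-\eta}$ equations of bias $\delta=cN^{-\beta}$, no randomized polynomial-time test has both error probabilities tending to zero.

The case $\beta=0$ is the usual constant-noise assumption on sparse parity, which goes back to [1, 6]. Its refutation version was used for tensor completion in [2]. The family with vanishing bias is studied in [5].

**Theorem 4.2** *Under the assumptions of this section, suppose that $\alpha<D/4$ and that there is an overlap clique of order $M\ge4$. Then the minimax exponent is $3\alpha/(2\alpha+D)$, which is strictly larger than*
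$$\gamma^{(M)}=\frac{2M\alpha}{4\alpha+(M-1)D}.$$

*(a) For large $n$, every estimator of degree at most $J\ge1$ has worst-case root mean squared error at least $c\,(nJ^{(M-1)/2})^{-\gamma^{(M)}}$ over $\mathcal P_0$.*

*(b) Assume XOR$(M-1,\beta)$ for some $0\le\beta\le\alpha/D$. Then no polynomial-time estimator has worst-case root mean squared error $O(n^{-\gamma})$ with*
$$\gamma>\frac{2M\alpha}{2\alpha+2\beta D+(M-1)D}.$$
*For $\beta=\alpha/D$, the right-hand side equals $\gamma^{(M)}$.*

*(c) In $G_M$, a polynomial-time estimator of bounded degree has error $O(n^{-\gamma^{(M)}}(\log n)^C)$.*

See Appendix B for the proof. For $M=4$ and $\alpha<D/10$, the constant-noise hypothesis XOR$(3,0)$ already separates the efficient exponent from the minimax one. Part (b) applies in particular to every polynomial-time computation with Gram matrices, whatever the regularization.

**Table 1** Exponents with no observed nodes and all variables of dimension $d$. Each entry is to be capped at $1/2$.

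| Network | Estimating the largest factor | Inference, unknown designs | Inference, uniform designs |
|---|---|---|---|
| Chain | $\alpha/(2\alpha+2d)$ | $4\alpha/(4\alpha+d)$ | $4\alpha/(4\alpha+d)$ |
| Diamond | $\alpha/(2\alpha+3d)$ | $4\alpha/(4\alpha+2d)$ | $3\alpha/(2\alpha+d)$ |
| $G_4$ | $\alpha/(2\alpha+4d)$ | $4\alpha/(4\alpha+3d)$ | $3\alpha/(2\alpha+d)$, but $8\alpha/(4\alpha+3d)$ at bounded degree |

### 4.3 Discussions

With unknown designs, the interaction of each factor with its own design is already as costly as any loop. This is why Theorem 3.2 has neither a triangle term nor a computational gap. Knowing the designs removes that cost and exposes the others.

The results have several limits. All densities have the same known smoothness. The samples of different nodes are independent, and the lower bounds do not cover one joint sample of all variables, such as a training trajectory. Constants depend on the network, so no uniformity in the time horizon is claimed. Our estimators differ from the kernel Bayes' rule, whose own optimality we do not decide. Finally, Theorem 4.1 only brackets the exponent for networks with $\gamma_3<\gamma_2$ that contain no triangle in our sense.

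## 5 Conclusions

For Hölder-smooth networks with independent samples and equally smooth unknown designs, the minimax exponent of posterior inference has been determined for every graph and every set of observed nodes. For uniform designs and no observed nodes, the largest overlap of two factors gives the exact threshold for the parametric exponent. Below it, triangles of maximal overlaps fix the minimax rate. Larger overlap cliques put that rate beyond low-degree estimators and, under the XOR hypothesis, beyond all efficient ones.

## Appendix A: Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1* Single sets show that $\gamma\le1/2$. By (2), the bias of $\widehat P$ is uniformly at most
$$C\sum_{\ell_1+\dots+\ell_M>\bar\ell}2^{-\alpha(\ell_1+\dots+\ell_M)}\le Cn^{-\gamma}(\log n)^M.$$

Write $\widehat f_{i,\ell}=\Delta_\ell f_i+\xi_{i,\ell}$ and expand (3). The centered error is a sum of $O((\log n)^M)$ terms
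$$T=\int\Psi'\prod_{i\in S}\xi_{i,\ell_i}\,dx_F,$$
where $S\neq\emptyset$, $\sum_{i\in S}\ell_i\le\bar\ell$, and $\Psi'$ is nonrandom with $\|\Psi'\|\le C$. It suffices to show that $\mathbb E\|T\|^2\le Cn^{-2\gamma}$.

Put $\Gamma((z_i)_{i\in S})=\int\Psi'\prod_{i\in S}\Delta_{\ell_i}(x_{A_i},z_i)\,dx_F$. Then $T$ is the average, over all $n^{|S|}$ tuples of observations, of $\Gamma$ centered in each argument. These summands are orthogonal, and centering is an orthogonal projection. Hence $\mathbb E\|T\|^2\le n^{-|S|}\mathbb E\|\Gamma\|^2$.

Expanding the square and using (2) with $f_i\le R'$, we obtain
$$\mathbb E\|\Gamma\|^2\le C\iint\prod_{i\in S}2^{\ell_id(A_i)}1\{|x_{A_i}-x'_{A_i}|_\infty\le2^{2-\ell_i}\}\,dx_F\,dx_F'\le C2^{Q},$$
where
$$Q=\sum_{i\in S}\ell_id(A_i)-\sum_{v\in F}d_v\max_{i\in S:\,v\in A_i}\ell_i=\sum_{t\ge1}W(S_t),\qquad S_t=\{i\in S:\ell_i\ge t\}.$$
Here an empty maximum and $W(\emptyset)$ are zero.

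For nonempty $S_t$, the inequality $\gamma\le\gamma(S_t)$ gives
$$W(S_t)\le\frac\alpha\gamma|S_t|(|S_t|-2\gamma)\le\frac\alpha\gamma|S_t|(|S|-2\gamma).$$
Since $\sum_t|S_t|\le\bar\ell$, we get $Q\le(|S|-2\gamma)\log_2n$, as required. □

The next lemma reduces all relevant lists to singles and pairs.

**Lemma A.1** *Let $S$ be a nonempty list containing, for each $v\in V_0$, at most one copy of $\mathrm{fa}(v)$ and any number of copies of $\mathrm{pa}(v)$. Then $\gamma(S)\ge\gamma_*$.*

*Proof* Put $\Theta'=\max\{\Theta,4\alpha+4d_*\}$, so that $\gamma_*=4\alpha/(4\alpha+\Theta')$. A single set has $W\le d_*$. A pair has $W\le\Theta$, because $W(A,A')$ is monotone in both sets. This settles lists of length one and two.

Let $S$ have length $j\ge3$. Sort it by a topological order of the nodes, placing the copies of $\mathrm{pa}(v)$ just before $\mathrm{fa}(v)$. The first set contributes at most $d_*$ to $W$. A later set belonging to $v$ meets the preceding sets only inside $\mathrm{pa}(v)$. It therefore adds at most
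$$d(\mathrm{fa}(v)\cap E)+d(\mathrm{pa}(v)\cap F)\le W(\mathrm{fa}(v),\mathrm{pa}(v))\le\Theta.$$
Thus $W(S)\le(j-3/4)\Theta'\le j^2\Theta'/4$. Together with $2j\le j^2$, this proves the claim. □

*Proof of Theorem 3.2, upper bound* We split each sample into a fixed number of equal parts, which affects only constants.

From one part, form a dyadic histogram $\tilde\nu_v$ with cells of side of order $n^{-1/(2+d(\mathrm{pa}(v)))}$, truncated to $[1/R,R]$. Bernstein's inequality and a union bound give $c>0$ such that
$$\Pr(\|\tilde\nu_v-\nu_v\|_\infty>n^{-c})\le Cn^{-2}.$$
For roots take $\tilde\nu_v=1$. Fix an integer $j_0\ge1/c$ and use the identity
$$\frac1{\nu_v}=\frac1{\tilde\nu_v}\sum_{j<j_0}\Big(1-\frac{\nu_v}{\tilde\nu_v}\Big)^j+\frac1{\nu_v}\Big(1-\frac{\nu_v}{\tilde\nu_v}\Big)^{j_0}.$$
It yields
$$g=\sum_{\mathbf j}a_{\mathbf j}\prod_{v\in V_0}f_v\nu_v^{j_v}+\mathrm{rem},\qquad \mathbb E\|\mathrm{rem}\|_\infty^2\le Cn^{-2}.$$
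The sum has boundedly many terms, with $j_v=0$ for roots. The functions $a_{\mathbf j}$ are bounded and depend only on the histograms.

The parent coordinates of a sample from $f_v$ form a sample from $\nu_v$. We can thus estimate each product by (3), using a different unused part of the data for each factor. Call the resulting sum $\widehat g$. Condition on the histograms and absorb $a_{\mathbf j}$ into $\Psi$. Theorem 3.1 and Lemma A.1 give
$$\Big(\mathbb E\Big\|\int\Psi(\widehat g-g)\Big\|^2\Big)^{1/2}\le Cn^{-\gamma_*}(\log n)^C\qquad\text{whenever }\|\Psi\|\le1.$$

Since $\int g\ge R^{-|V|}$, the function $\widehat q=\widehat g/\max\{\int\widehat g,R^{-|V|}\}$ satisfies
$$\Big\|\int\Psi(\widehat q-q)\Big\|\le R^{|V|}\Big(\Big\|\int\Psi(\widehat g-g)\Big\|+\Big|\int(\widehat g-g)\Big|\Big).$$
Take $\Psi(x)=k(\cdot,x)$ or $\Psi=\phi$. Finally, $\widehat q$ is a polynomial of bounded degree on each cell of a grid with $n^{O(1)}$ cells, and its coefficients are explicit. □

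For the lower bounds we use two elementary facts.

1. If $w$ is bounded and not almost everywhere constant, there is $\phi=k(\cdot,x_0)$ with $\int\phi\,(w-\int w)\ne0$. This follows from the characteristic property, applied to the densities $1$ and $1+c(w-\int w)$.
2. Suppose that two priors on the model class give data laws within total variation distance $1/2$. Suppose also that $\int\phi q=\theta_n^\pm+o_P(\rho_n)$ under these priors, for nonrandom $\theta_n^\pm$ with $|\theta_n^+-\theta_n^-|\ge c\rho_n$. Then $\mathcal R_n\ge c'\rho_n$ for large $n$. Otherwise, by Chebyshev's inequality, thresholding $\langle\phi,\widehat m\rangle$ would give a test with total error below $1/2$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance.

**Lemma A.2** *For probability measures $P_\pm$ and $P'_\pm$, let $Q_\tau=\frac12\sum_{s=\pm1}P_s\otimes P'_{\tau s}$. Then $H^2(Q_+,Q_-)\le2H^2(P_+,P_-)H^2(P'_+,P'_-)$.*

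*Proof* Put $\bar P=(P_++P_-)/2$ and write $dP_s=(1+st)\,d\bar P$. Define $\bar P'$ and $t'$ likewise. Then $Q_\tau$ has density $1+\tau tt'$ with respect to $\bar P\otimes\bar P'$. Now use $z^2\le(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$ for $|z|\le1$. □

We also fix the building blocks of the perturbations. Let $b$ be a smooth, efficiently computable function supported in $(-1/4,1/4)$, with $|b|\le1$, $b(0)=1$ and $\int b=0$. For a vector $z$, write $b(z)=\prod_ib(z_i)$. Let $1/h$ be a large even integer, and put
$$\psi_v=\begin{cases}b((x_v-y_v)/h),&v\in E,\\ b(x_v-\tfrac12\mathbf 1),&v\in F,\end{cases}\qquad \psi_A=\prod_{v\in A}\psi_v.$$

For nonempty $A\subset F$, let $\Omega_A$ be the half of $[0,1]^{d(A)}$ in which the first coordinate is below $1/2$. Divide it into $K=h^{-d(A)}/2$ cubes of side $h$ with centers $z_1,\dots,z_K$. With independent uniform signs $s_i$, define the *sign field*
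$$\sigma(x_A)=\sum_{i=1}^Ks_i\,b((x_A-z_i)/h).$$
It integrates to zero in each coordinate. Its square is nonrandom, and converges weakly to $\kappa1_{\Omega_A}$ as $h\to0$, for a constant $\kappa>0$.

Let $\epsilon=c_0h^\alpha$. Every perturbation below has derivatives of order $j$ bounded by $C_j\epsilon h^{-j}$, and hence Hölder norm at most $Cc_0$. For small $c_0$, all the models therefore belong to $\mathcal P$. Densities that are not specified are uniform.

*Proof of Theorem 3.2, lower bound*

**One factor.** Choose $v$ attaining $d_*$, and let $p_v=1+\tau\epsilon\psi_{\mathrm{fa}(v)}$ with $\tau=\pm1$. The two data laws have $H^2\le Cn\epsilon^2h^{d_*}$. This is small for $h\asymp n^{-1/(2\alpha+d_*)}$ and small $c_0$. The posteriors are $1+\tau\epsilon\psi_{\mathrm{fa}(v)\cap F}$. The two facts above give $\mathcal R_n\ge cn^{-\alpha/(2\alpha+d_*)}$.

**Two factors.** It remains to treat $\Theta>4\alpha+4d_*$. Let $(A_1,A_2)$ attain $\Theta$, and put $A=A_1\cap A_2\cap F$. Then $d(A)\ge\Theta-2d_*>4\alpha$. Take $h\asymp n^{-2/(4\alpha+\Theta)}$ and a sign field $\sigma$ on $A$. For $\tau=\pm1$ we define a prior as follows.

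*Case (i): $A_1=\mathrm{fa}(u)$ and $A_2=\mathrm{fa}(v)$ with $u\ne v$.* Put
$$p_u=1+\epsilon\sigma\psi_{A_1\setminus A},\qquad p_v=1+\tau\epsilon\sigma\psi_{A_2\setminus A}.$$
These are conditional densities, because the perturbations integrate to zero in every variable.

*Case (ii): $A_1=\mathrm{fa}(v)$ and $A_2=\mathrm{pa}(v)$.* Let $\zeta(x_v)$ be a fixed smooth probability density whose support is disjoint from that of $\psi_v$ for all small $h$. With $\chi=\psi_{\mathrm{pa}(v)\cap E}$, put
$$f_v=1+\epsilon\sigma\chi(\psi_v+\tau\zeta),\qquad \nu_v=1+\tau\epsilon\sigma\chi,\qquad p_v=f_v/\nu_v.$$
Integrating $f_v$ over $x_v$ gives $\nu_v$, so this is a valid model. At $x_E=y$ we have $\chi=1$ and
$$p_v=1+\epsilon\sigma\{\psi_v+\tau(\zeta-1)\}-\epsilon^2\sigma^2(\tau\psi_v+\zeta-1)+O(\epsilon^3).$$

*Separation.* In both cases,
$$g=1+\epsilon\sigma a_\tau+\epsilon^2\sigma^2(w_0+\tau w_1)+O(\epsilon^3),$$
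where $a_\tau,w_0,w_1$ are continuous functions of $x_{F\setminus A}$ that do not depend on $h$, and $w_1\not\equiv0$. For continuous $\phi$, the integral $\int\phi\sigma a_\tau$ has mean zero and variance $O(1/K)$. This variance is $o(\epsilon^2)$ because $d(A)>2\alpha$. Normalizing $g$ therefore gives
$$\int\phi q=\int\phi+\kappa\epsilon^2\int\Big(\phi-\int\phi\Big)1_{\Omega_A}(w_0+\tau w_1)+o_P(\epsilon^2).$$
The function $1_{\Omega_A}w_1$ is not constant. For a suitable $\phi$, the two priors are thus separated by $c\epsilon^2\asymp n^{-4\alpha/(4\alpha+\Theta)}$.

*Indistinguishability.* Replace each sample from a density $f$ by a Poisson process of intensity $2nf$. With probability tending to one, it contains an i.i.d. sample of size $n$. It thus suffices to bound the distance in the Poisson model.

In case (i), consider the processes of $u$ and $v$. In case (ii), consider the restrictions of the process of $v$ to $\{x_v\in\operatorname{supp}\psi_v\}$ and to its complement. In either case, given the signs, the two processes are independent. Over cube $i$ of $\Omega_A$ they have laws $P_{s_i}$ and $P'_{\tau s_i}$. Different cubes are independent, and the remaining data have a fixed law.

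For Poisson processes, $H^2$ is at most the squared $L^2$ distance between the square roots of the intensities. Hence
$$H^2(P_+,P_-)\le Cn\epsilon^2h^{d(A)+d(A_1\cap E)},\qquad H^2(P'_+,P'_-)\le Cn\epsilon^2h^{d(A)+d(A_2\cap E)}.$$
Apply Lemma A.2 and sum over the $K$ cubes. The two mixtures satisfy $H^2\le Cn^2\epsilon^4h^\Theta\le Cc_0^4$. Taking $c_0$ small completes the proof. □

## Appendix B: Proofs of Theorems 4.1 and 4.2

Here $E=\emptyset$ and $f_v=p_v$. We first introduce the norm in which the factors are fitted.

Let $\mathcal A_v$ list the nonempty coordinate sets of $\mathrm{fa}(v)\cap\mathrm{fa}(u)$ for $u\ne v$, together with each single coordinate of $x_{\mathrm{fa}(v)}$. Every member has at most $D$ coordinates. For a function $f$ of $x_{\mathrm{fa}(v)}$, put
$$\|f\|_\square=\sup\Big|\int f\prod_{A\in\mathcal A_v}w_A(x_A)\,dx\Big|,$$
where the supremum is over real measurable $w_A$ with $|w_A|\le1$. Allowing complex $w_A$ changes this by at most a constant factor.

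**Lemma B.1** *There is $C_0$ such that, with probability at least $1-C/n$, for all $v$ and $0\le\ell\le\log_2n$,*
$$\|\widehat f_{v,\ell}-\Delta_\ell p_v\|_\square\le C_0\lambda_\ell,\qquad \lambda_\ell=(2^{\ell D}\log n/n)^{1/2}.$$

*Proof* It suffices to prove this with $\Pi_\ell$ in place of $\Delta_\ell$. Let $Z$ be the empirical measure minus its expectation, and let $d=d(\mathrm{fa}(v))$. On the dyadic cell $I$,
$$\Pi_\ell Z=2^{\ell d}\sum_\mu e_\mu\,Z(e_\mu1_I).$$
The sum has boundedly many terms. Each $e_\mu$ is a uniformly bounded product of functions of single coordinates, namely Legendre polynomials rescaled to each dyadic interval.

Up to a constant, the factor $e_\mu$ in front can be absorbed into the test functions. Write $x$ as a cell index together with a position within the cell, and fix this position. The average over cell indices is affine in each test function separately. Its absolute value is therefore maximal when all their values are $\pm1$. It follows that
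$$\|\Pi_\ell Z\|_\square\le C\max_{\mu,(w_A)}\Big|Z\Big(e_\mu\prod_Aw_A\Big)\Big|,$$
where each $w_A$ is now a sign function of the cell index of $x_A$. There are at most $\exp(C2^{\ell D})$ choices. Hoeffding's inequality and a union bound finish the proof. □

We next describe one prior that serves for all overlap cliques. Let $v_1,\dots,v_M$ give such a clique, with intersections $A_{ij}$, and assume $\alpha<D/4$. Take independent sign fields $\sigma_{ij}=\sigma_{ji}$ on the sets $A_{ij}$, each with $K=h^{-D}/2$ cubes. Put
$$p_{v_i}=1+\epsilon\chi_i,\qquad \chi_i=\psi_{B_i}\prod_{j\ne i}\sigma_{ij},\qquad B_i=\mathrm{fa}(v_i)\setminus\bigcup_{j\ne i}A_{ij}. \tag{5}$$
All the sets $A_{ij}$ and $B_i$ are disjoint. For $\epsilon\asymp h^\alpha$ with a small enough constant, these models belong to $\mathcal P_0$. We compare this prior $\pi$ with the model $P_0$ in which all densities are uniform.

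**Lemma B.2** *There are $\phi=k(\cdot,x_0)$ and $c_1\ne0$ such that $\epsilon^{-M}(\int\phi q-\int\phi)\to c_1$ in $L^2(\pi)$ as $h\to0$.*

*Proof* We have
$$\int\phi q-\int\phi=\sum_{I\ne\emptyset}\epsilon^{|I|}\int\phi\prod_{i\in I}\chi_i.$$
If $0<|I|<M$, then exactly $|I|(M-|I|)$ sign fields occur to the first power, and the others that occur are squared. The integral has mean zero and variance at most $CK^{-(M-|I|)}$. Since $1/K=o(\epsilon^2)$, the term is $o(\epsilon^M)$ in $L^2(\pi)$.

The product of all $\chi_i$ is nonrandom. It converges weakly to a positive multiple of $w=\prod_{i<j}1_{\Omega_{A_{ij}}}\prod_i\psi_{B_i}$. The last $v_i$ in topological order lies in $B_i$, so $\int w=0$. Since $w\not\equiv0$, we can choose $\phi$ with $\int\phi w\ne0$. □

The likelihood ratio of the mixture with respect to $P_0$ is
$$L=\mathbb E_\pi\prod_{i\le M}\prod_{t\le n}(1+\epsilon\chi_i(X_{it})).$$
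For two independent draws from $\pi$,
$$\int\chi_i\chi_i'=\kappa_i\prod_{j\ne i}\rho_{ij},\qquad 0<\kappa_i\le1, \tag{6}$$
where the $\rho_{ij}=\rho_{ji}$, for $i<j$, are independent averages of $K$ uniform signs. Such an average $\rho$ satisfies the standard sub-Gaussian bounds
$$\mathbb Ee^{t\rho^2}\le(1-2t/K)^{-1/2}\quad(0\le t<K/2),\qquad \mathbb E|\rho|^s\le(s/K)^{s/2}\quad(s\ge1).$$

*Proof of Theorem 4.1*

**Upper bound in (a).** Fix a finite $1/n$-net, in the supremum norm, of the Hölder ball of radius $R$, with its points inside the ball. Using half of the data, let $\tilde p_v$ be the first point of the net such that
$$\|\widehat f_{v,\ell}-\Delta_\ell\tilde p_v\|_\square\le2C_0\lambda_\ell\qquad(0\le\ell\le\log_2n).$$
If there is none, put $\tilde p_v=1$. For large $n$, such a point exists on the event of Lemma B.1. On that event, $\delta_v=p_v-\tilde p_v$ satisfies
$$\|\Delta_\ell\delta_v\|_\infty\le C2^{-\alpha\ell},\qquad \|\Delta_\ell\delta_v\|_\square\le C\min\{2^{-\alpha\ell},\lambda_\ell\} \tag{7}$$
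for all $\ell$. For $\ell>\log_2n$, the second bound follows from the first because $\lambda_\ell\ge1$.

Expand $q=\sum_{I\subset V}q_I$, where $q_I=\prod_{v\in I}\delta_v\prod_{v\notin I}\tilde p_v$. For $|I|\le3$, the term $q_I$ is a sum of known bounded functions multiplied by at most three distinct $p_v$. Using the other half of the data, Theorem 3.1 estimates its kernel mean with error $Cn^{-\gamma_3}(\log n)^3$.

We estimate the terms with $|I|\ge4$ by zero. To bound $\int e^{\mathrm i\omega\cdot x}q_I\,dx$, decompose each $\delta_v$ into levels $\Delta_{\ell_v}\delta_v$. In each resulting product, choose $v\in I$ with the smallest level, and fix the variables outside $\mathrm{fa}(v)$. Each other factor becomes a function of its overlap with $\mathrm{fa}(v)$, and $e^{\mathrm i\omega\cdot x}$ is a product over single coordinates. The integral is therefore at most
$$C\|\Delta_{\ell_v}\delta_v\|_\square\prod_{u\in I\setminus\{v\}}2^{-\alpha\ell_u}.$$
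Sum over $\ell_u\ge\ell_v$ and apply (7). Uniformly in $\omega$,
$$\Big|\int e^{\mathrm i\omega\cdot x}q_I\,dx\Big|\le C\sum_{\ell\ge0}2^{-3\alpha\ell}\min\{2^{-\alpha\ell},\lambda_\ell\}\le C(\log n)^{3/2}\big(n^{-1/2}+n^{-4\alpha/(2\alpha+D)}\big).$$
The last step splits the sum at $2^\ell=n^{1/(2\alpha+D)}$. The result is at most $C(\log n)^{3/2}n^{-\gamma_2}$.

By Bochner's theorem, $\|\int k(\cdot,x)q_I\,dx\|_{\mathscr H}^2$ is the integral of $|\int e^{\mathrm i\omega\cdot x}q_I\,dx|^2$ against a measure of mass at most one. The same bound thus holds for the kernel mean. Off the event of Lemma B.1, the $q_I$ are still bounded and contribute $O(1/n)$ to the mean squared error. Since $\gamma_3\le\gamma_2\le1/2$, the upper bound follows.

**The rest of (a).** The lower bound follows from the one-factor construction and case (i) in Appendix A, both of which lie in $\mathcal P_0$.

A list of $j$ families has $W\le\binom j2D$, so
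$$\gamma(S)\ge\gamma^{(j)}:=\frac{2j\alpha}{4\alpha+(j-1)D}. \tag{8}$$
If $\alpha\ge D/4$, all these numbers are at least $1/2$, and Theorem 3.1 applies directly to the whole product in polynomial time. If $\alpha<D/4$, they decrease strictly in $j$, and $\gamma_3\ge\gamma^{(3)}=3\alpha/(2\alpha+D)$.

**Part (b).** We may assume $\alpha<D/4$. Use (5) with $M=3$. By (6) and the inequality $|ab|+|bc|+|ca|\le a^2+b^2+c^2$,
$$\mathbb E_0L^2=\mathbb E\prod_{i=1}^3\Big(1+\epsilon^2\kappa_i\prod_{j\ne i}\rho_{ij}\Big)^n\le\mathbb E\exp\Big(n\epsilon^2\sum_{i<j}\rho_{ij}^2\Big)\le\Big(1-\frac{2n\epsilon^2}K\Big)^{-3/2}.$$
For $h\asymp n^{-1/(2\alpha+D)}$ and small $c_0$, this is close to one. The mixture is then close to $P_0$ in total variation. Lemma B.2 gives a separation of order $\epsilon^3\asymp n^{-3\alpha/(2\alpha+D)}$, which matches (a).

**Part (c).** Three families that do not form a triangle have $W\le2D$. Indeed, either some pair is disjoint, or all three share the same node. Since $9\alpha/(6\alpha+2D)\ge4\alpha/(4\alpha+D)$, we obtain $\gamma_3=\gamma_2$. □

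*Proof of Theorem 4.2* The clique contains a triangle. The first assertion therefore follows from Theorem 4.1(b) and the monotonicity in (8).

**Part (a).** Let $L_{\le J}$ be the projection of $L$ in $L^2(P_0)$ onto the statistics of degree at most $J$. Each $\chi_i$ has mean zero. Thus $L_{\le J}$ consists of the terms in the expansion of $L$ that involve at most $J$ observations, and terms involving different sets of observations are orthogonal. By (6),
$$\|L_{\le J}\|^2\le\sum_{s\le J}\frac{(n\epsilon^2)^s}{s!}\,\mathbb E\Big(\sum_i\prod_{j\ne i}|\rho_{ij}|\Big)^s\le\sum_{s\le J}\frac{(Mn\epsilon^2)^s}{s!}(\mathbb E|\rho|^s)^{M-1}\le\exp\{Mn\epsilon^2(J/K)^{(M-1)/2}\}.$$
Choose $h\asymp(nJ^{(M-1)/2})^{-2/(4\alpha+(M-1)D)}$ and $c_0$ small, so that this is at most $e$.

Let $\widehat m$ have degree at most $J$ and worst-case error $\varrho$. Put $T=\langle\phi,\widehat m\rangle-\int\phi$. Its mean under the mixture satisfies
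$$|\mathbb E_0[LT]|=|\mathbb E_0[L_{\le J}T]|\le\sqrt e\,\varrho.$$
That mean is also within $\varrho$ of $\mathbb E_\pi\int\phi q-\int\phi$. By Lemma B.2, $(1+\sqrt e)\varrho\ge(|c_1|-o(1))\epsilon^M$, which is the claim.

**Part (b).** Suppose that an efficient estimator has error $O(n^{-\gamma})$ for such a $\gamma$. Put $r=M-1$. Given an XOR instance with $N$ variables, choose $h\asymp N^{-1/D}$ with $\binom M2K\le N$. Assign the cubes of the sets $\Omega_{A_{ij}}$ to distinct XOR variables. Put $\epsilon=cN^{-\alpha/D}$, with $c$ small enough for (5) to lie in $\mathcal P_0$. The instance has bias $\delta=cN^{-\beta}\ge\epsilon$.

First reduce the bias. Generate each new equation by taking an unused given equation with probability $\epsilon/\delta$, and a uniformly random equation otherwise. With probability tending to one, this supplies of order $N^{r/2+\beta+\alpha/D-\eta}$ equations of bias $\epsilon$.

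Divide them into $M$ batches. In batch $i$, keep the equations whose indices refer, in order, to cubes of the $r$ sets $A_{ij}$, $j\ne i$. The probability of keeping an equation is bounded below, so we may take $n\asymp N^{r/2+\beta+\alpha/D-\eta}$.

Each training point for $v_i$ is generated as follows. With probability $1-2^{-r}$, draw it uniformly from the region where some $x_{A_{ij}}$ lies outside $\Omega_{A_{ij}}$. Otherwise, take the next kept equation, with sign $z$ and cube centers $z_{ij}$. Draw the point from the region where each $x_{A_{ij}}$ lies in its specified cube, with density proportional to
$$1+z\,\psi_{B_i}\prod_{j\ne i}b((x_{A_{ij}}-z_{ij})/h).$$
This function is nonnegative, and its integral does not depend on the equation. Averaging over the equation shows that the point is uniform under the null. Under the alternative it has density (5), with the hidden XOR signs as the signs of the fields. All other nodes receive uniform samples. Rejection sampling performs these steps in polynomial time, with negligible total variation error at the working precision.

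For small $\eta$, the assumed bound on $\gamma$ gives $n^{-\gamma}=o(N^{-M\alpha/D})=o(\epsilon^M)$. By continuity, $x_0$ in Lemma B.2 can be taken rational. Reject the null when $|\widehat m(x_0)-\int\phi|>|c_1|\epsilon^M/2$. By Lemma B.2 and Chebyshev's inequality, both error probabilities tend to zero. This contradicts XOR$(r,\beta)$.

**Part (c).** We check that every list $S$ of $s$ distinct families of $G_M$ has $\gamma(S)\ge\gamma^{(M)}$. For $s\le M$, this follows from (8). Let $s>M$, and suppose that $j\le M$ of the families belong to leaves. Then
$$\frac{W(S)}D\le\binom j2+s-j\le\binom M2+s-M\le\frac sM\binom M2.$$
Hence
$$\frac1{\gamma(S)}=\frac2s+\frac{W(S)}{s^2\alpha}\le\frac2M+\frac{(M-1)D}{2M\alpha}=\frac1{\gamma^{(M)}}.$$
Theorem 3.1 applies with $\Psi(x)=k(\cdot,x)$. The resulting estimator has degree $|V|$ and runs in polynomial time. □

## References

1. Alekhnovich, M.: More on average case vs approximation complexity. In: Proc. FOCS, pp. 298–307 (2003)
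2. Barak, B., Moitra, A.: Noisy tensor completion via the sum-of-squares hierarchy. In: Proc. COLT, pp. 417–445 (2016)
3. Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A **50**, 381–393 (1988)
4. Birgé, L., Massart, P.: Estimation of integral functionals of a density. Ann. Stat. **23**, 11–29 (1995)
5. Bresler, G., Harbuzova, A.: Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016 (2026)
6. Feige, U.: Relations between average case complexity and approximation complexity. In: Proc. STOC, pp. 534–543 (2002)
7. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)
8. Fukumizu, K.: Nonparametric Bayesian inference with kernel mean embedding. In: Peters, G.W., Matsui, T. (eds.) Modern Methodology and Applications in Spatial-Temporal Modeling, Chap. 1. Springer (2015)
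9. Fukumizu, K., Song, L., Gretton, A.: Kernel Bayes' rule: Bayesian inference with positive definite kernels. J. Mach. Learn. Res. **14**, 3753–3783 (2013)
10. Hopkins, S.B., Steurer, D.: Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264 (2017)
11. Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L.: Minimax rates for heterogeneous causal effect estimation. Ann. Stat. **52**, 793–816 (2024)
12. Kerkyacharian, G., Picard, D.: Estimating nonquadratic functionals of a density using Haar wavelets. Ann. Stat. **24**, 485–507 (1996)
13. Krishnamurthy, A., Kandasamy, K., Póczos, B., Wasserman, L.: Nonparametric estimation of Rényi divergence and friends. In: Proc. ICML (2014)
14. Kunisky, D., Wein, A.S., Bandeira, A.S.: Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636 (2019)
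15. Lovász, L.: Large Networks and Graph Limits. American Mathematical Society (2012)
16. Robins, J.M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., van der Vaart, A.: Minimax estimation of a functional on a structured high-dimensional model. Ann. Stat. **45**, 1951–1987 (2017)
17. Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A.: Semiparametric minimax rates. Electron. J. Stat. **3**, 1305–1321 (2009)
18. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. **4**, 240–243 (1963)
19. Song, L., Fukumizu, K., Gretton, A.: Kernel embeddings of conditional distributions: a unified kernel framework for nonparametric inference in graphical models. IEEE Signal Process. Mag. **30**(4), 98–111 (2013)
20. Vandermeulen, R.A., Tai, W.M., Aragam, B.: Dimension-independent rates for structured neural density estimation. arXiv:2411.15095 (2024)
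21. Xu, L., Chen, Y., Doucet, A., Gretton, A.: Importance weighted kernel Bayes' rule. In: Proc. ICML (2022)
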